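# When Bootstrap Variants of the Akaike Information Criterion Are Asymptotically Unbiased: A Half-Sample Law for Mixed and Other Analytic Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* The bootstrap criteria AICb1 and AICb2 have been justified when the best-fitting parameter is unique, interior and nondegenerate. Covariance structure selection routinely violates these conditions. We remove them for case resampling of $m$ independent, identically distributed cases. Suppose the log likelihood is analytic on a compact semialgebraic parameter set and has a third-moment envelope. Then the criteria are asymptotically unbiased if and only if the bias adjustment $B_m$ that they estimate stays bounded. This covers every correctly specified model in the class, boundaries and singularities included. Otherwise $B_m$ grows as a rational power of $m$, and the criteria recover explicit fractions of it. The explanation is that AICb1 estimates the adjustment for half the sample size. We prove a finite-sample form of this law under a leverage bound. For log likelihoods that are linear in a nondegenerate statistic with all moments, resamples of size $M$ with $m\log m\ll M\le m^{5/4}$ make the bias of both criteria uniformly $o(1+B_m)$, and the order $m\log m$ is sharp. The parametric bootstrap is asymptotically biased in the one-way model with a zero variance component.

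*Key words:* AIC, boundary parameter, case bootstrap, Kullback-Leibler information, singular model

## 1. Introduction

The Akaike (1973) information criterion corrects the maximized likelihood for the optimism of evaluating a model on the data used to fit it. Its penalty comes from a quadratic expansion about an identifiable interior parameter. In mixed model selection, that expansion fails in the comparisons of most interest. A superfluous random effect puts a variance on the boundary, where AIC is asymptotically biased (Greven and Kneib, 2010). A superfluous autoregressive component leaves its correlation unidentified (Müller, Scealy, and Welsh, 2013). A covariance structure that is too small may have many equally good approximations to the truth.

The bootstrap offers a penalty whose definition involves no expansion. AICb1 originates with Efron (1983) and was developed by Ishiguro, Sakamoto, and Kitagawa (1997). AICb2 is due to Cavanaugh and Shumway (1997). Shibata (1997) proved the two equivalent in regular models. Shang and Cavanaugh (2008) proposed them for the joint selection of mean and covariance structures, and raised the question of their behavior when no candidate has the true covariance structure. All of these justifications return to the quadratic expansion. There is also reason for pessimism without it, since the bootstrap does not consistently estimate the distribution of an estimator at a boundary (Andrews, 2000).

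We determine what the criteria estimate when the expansion is unavailable. Throughout, the cases are independent and identically distributed and the parameter set is compact. Let $B_m$ be the correct penalty for $m$ cases. The first three results concern resampling of cases.

1. For analytic models on semialgebraic parameter sets, under a moment condition, both criteria are asymptotically unbiased exactly when $B_m$ is bounded. Correct specification suffices. When $B_m$ is unbounded, we obtain its growth law and the limiting relative bias of each criterion (Theorem 1).
2. Under a leverage bound, the mean AICb1 penalty from resamples of size $M$ lies, up to explicit errors, between correct penalties for sample sizes near $mM/(m+M)$. The geometry of the model plays no role (Theorem 2).
3. Over classes defined by moment and design conditions, which include mixed models with finitely many random-effect designs, resamples *larger* than the sample make the bias of both criteria uniformly $o(1+B_m)$ (Theorem 3).
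4. The parametric bootstrap is asymptotically biased in the balanced one-way model with no true random effect (Theorem 4).

Several lines of earlier work are close. Mitchell, Allman, and Rhodes (2022) derive the correct penalty at boundaries and singularities of submodels of a regular model. It depends on the unknown parameter, and they note that existing adjustments, the bootstrap variants among them, presuppose a nonsingular interior point. LaMont and Wiggins (2015) study a plug-in penalty for singular models. Watanabe (2009) obtains maximum likelihood learning curves for correctly specified analytic models, and a widely applicable criterion for Bayesian prediction. Watanabe (2010) treats misspecified Bayesian learning under a "renormalizable" condition close to condition (d) below, works out one example violating it, and leaves the general case open. Theorem 1 includes the maximum likelihood learning curve in that general case.

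Efron (1983) connected the bootstrap with half-sample cross-validation through second-order expansions. Buja and Stuetzle (2006) found the relation between sample sizes used here in their study of bagged U-statistics. For Gaussian means with known variance, small added noise is used to estimate risk by Breiman (1992) and by Oliveira, Lei, and Tibshirani (2021). Our large resamples are a nonparametric counterpart of that idea.

Section 2 defines the criteria and Section 3 describes the models. Section 4 presents the results, and Section 5 concludes. Proofs are in the Appendix.

## 2. The Bootstrap AIC Variants and Their Target

Let the cases $U_1,U_2,\ldots$ be independent with common law $P$. A candidate model is a family of losses $\ell_\theta(u)$, normally minus twice a log density. We assume that $\ell_\theta$ is continuous in $\theta$ on a compact set $\Theta\subset\mathbb R^k$ and has an integrable envelope.

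In the linear mixed model, a case is $U_i=(y_i,X_i,Z_i)$ with $y_i\in\mathbb R^{n_i}$, and the candidate specifies

$$y_i=X_i\beta+Z_i\tau_i+\varepsilon_i,\qquad \tau_i\sim N(0,D),\quad \varepsilon_i\sim N(0,\sigma^2R_i),\tag{2.1}$$

with $\tau_i$ and $\varepsilon_i$ independent. Writing $V_i=Z_iDZ_i^\top+\sigma^2R_i$, we have, apart from a term free of $\theta$,

$$\ell_\theta(U_i)=\log|V_i|+(y_i-X_i\beta)^\top V_i^{-1}(y_i-X_i\beta).$$

The law $P$ need not satisfy (2.1).

Write $Pf=\int f\,dP$, and let $P_m$ be the empirical law of $m$ cases. Let $\hat\theta$ minimize $P_m\ell_\theta$, with ties broken in any measurable way. The expected Kullback-Leibler discrepancy and the bias adjustment are

$$\Delta_m=m\,E\{P\ell_{\hat\theta}\},\qquad B_m=m\,E\{(P-P_m)\ell_{\hat\theta}\}.\tag{2.2}$$

The fitted model is thus evaluated on new cases, covariates included. Corollary 1 also treats evaluation at the observed covariates.

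Draw $M$ cases with replacement from the sample. Let $P^*$ be their empirical law, let $\theta^*$ minimize $P^*\ell_\theta$, and let $E_*$ denote expectation given the sample. Define

$$b_1=M\,E_*\{(P_m-P^*)\ell_{\theta^*}\},\qquad b_2=2M\,E_*\{P_m(\ell_{\theta^*}-\ell_{\hat\theta})\},\tag{2.3}$$

$$\mathrm{AICb}j=mP_m\ell_{\hat\theta}+b_j,\qquad j=1,2.$$

For $M=m$, these are the criteria of Shang and Cavanaugh (2008) under nonparametric bootstrapping. For any $M$, a resample is a set of weights on the same $m$ cases. The bias of a criterion is

$$E(\mathrm{AICb}j)-\Delta_m=Eb_j-B_m.$$

Replacing $E_*$ by an average over any number of replicates leaves this bias unchanged.

## 3. Description of the Candidate Models

Each of Theorems 1–3 uses just one of the following assumptions. None requires identifiability, a unique or interior optimum, or nonsingular information.

**Assumption 1 (analytic model).** The set $\Theta$ is compact and semialgebraic. The loss has a jointly measurable extension, holomorphic in $\theta$ on a fixed open set $O\subset\mathbb C^k$ containing $\Theta$, such that $|\ell_\theta(u)|\le H(u)$ on $O$ and $PH^3<\infty$.

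We call (2.1) an *analytic mixed model* if:

- $\Theta$ is compact and semialgebraic, $n_i$ and $Z_i$ are bounded, and $y_i$ and $X_i$ have finite sixth moments;
- $\beta$, $D$ and $\sigma^2R_i$ are analytic near $\Theta$, with $R_i$ taking finitely many functional forms;
- $D$ is positive semidefinite and $\sigma^2R_i$ is positive definite on $\Theta$.

Then $V_i$ is uniformly invertible on a complex neighborhood of $\Theta$, and Assumption 1 holds. Unstructured, diagonal, reduced-rank, factor-analytic and autoregressive structures are all allowed.

**Assumption 2 (bounded leverage).** There is a finite-dimensional linear space $\mathcal G$ and a number $K\ge1$ such that $|g-Pg|\le K\,\mathrm{sd}(g)$ almost surely for every $g\in\mathcal G$. For each $\theta$ there is $g_\theta\in\mathcal G$ with $\mathrm{sd}(g_\theta)\le L$ and $|\ell_\theta-g_\theta|\le H$, where $PH\le\rho$.

**Assumption 3 (a uniform class).** We have $\ell_\theta(U)=c_\theta(z)^\top S$, where $z=z(U)\in[0,1]^a$, and $S=S(U)\in\mathbb R^J$ has first coordinate 1. For constants $\lambda>0$ and $A_1,A_2,\ldots$:

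(i) $z$ has a density at least $\lambda$, and $E(SS^\top\mid z)\succeq\lambda I$;

(ii) $E(|S|^j\mid z)\le A_j$ for every $j$;

(iii) $c_\theta$ and its $z$-derivatives up to order $j$ are bounded by $A_j$, for every $j$ and $\theta$.

We allow $a=0$, in which case $z$ is absent. Let $\mathcal C$ be the class of all pairs of a candidate model and a law $P$ that satisfy these conditions with given $a,J,\lambda,(A_j)$.

In (2.1), suppose that $(n_i,Z_i)$ and the form of $R_i$ take finitely many values, and that $y_i$ and $X_i$ have all moments. This includes random intercepts, and random slopes on a visit schedule with missing visits. Take $a=0$, and let $S$ be a basis for the span of the design indicators multiplied by monomials of degree at most two in $(y_i,X_i)$. A single class $\mathcal C$ then contains every compact submodel of a given compact model with positive definite $V_i$. The option $a>0$ allows $Z_i$ to depend smoothly on continuously distributed visit times.

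## 4. Presentation of Results

### 4.1 A Fixed Generating Model

Fix a minimizer $\bar\theta$ of $P\ell_\theta$, and put

$$\bar\ell_\theta=\ell_\theta-\ell_{\bar\theta},\qquad r(\theta)=P\bar\ell_\theta,\qquad \nu(\theta)=\mathrm{sd}(\bar\ell_\theta).$$

**Theorem 1.** *Under Assumption 1, with $M=m$, the following are equivalent.*

*(a) $E(\mathrm{AICb1})-\Delta_m\to0$.*

*(b) $E(\mathrm{AICb2})-\Delta_m\to0$.*

*(c) $B_m$ is bounded.*

*(d) $\nu(\theta)^2\le Cr(\theta)$ on $\Theta$ for some constant $C$.*

*If they hold, $B_m$ converges. If they fail, there are $c>0$ and a rational $\gamma\in(0,1/2]$ such that $B_m\sim cm^\gamma$ and*

$$\frac{Eb_1}{B_m}\to2^{-\gamma},\qquad \frac{Eb_2}{B_m}\to\frac{1-\gamma2^{1-\gamma}}{1-\gamma}<2^{-\gamma},\qquad \frac{\Delta_m-mP\ell_{\bar\theta}}{B_m}\to\frac{1-2\gamma}{2-2\gamma}.\tag{4.1}$$

*In either case,*

$$Eb_1=B_{\lfloor m/2\rfloor}+o(1+B_m).\tag{4.2}$$

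Condition (d) is known in learning theory as the Bernstein condition (Bartlett and Mendelson, 2006).

**Corollary 1.** *Both criteria, with $M=m$, are asymptotically unbiased in each of the following settings.*

*(i) Assumption 1 holds, $\ell_\theta$ is minus twice the log density of the response given the covariates, and the model contains the true conditional density.*

*(ii) An analytic mixed model contains the true conditional mean and covariance of $y_i$. Normality is not required.*

*The same is true if the discrepancy is evaluated on new responses at the observed covariates and then averaged over samples.*

Thus the case bootstrap gives the right penalty on average at every boundary point and singularity of such a model, even where it gets the distribution of $\hat\theta$ wrong. By (4.2), it succeeds because halving the sample size does not change the limit of $B_m$.

The other alternative occurs under misspecification. The proof shows that $\gamma=1/2$ whenever two minimizers of $P\ell_\theta$ have losses that differ with positive probability. For example, let $n_i=n\ge3$, let all cases share a matrix $Z$ with $Z^\top Z=I_2$, and let the true covariance be $I+ZZ^\top$. Fit the correct mean with $R_i=I$ and $D$ of rank at most one, over a sufficiently large $\Theta$. The best $D$ is nonzero and can be rotated freely. Hence $B_m$ has order $\sqrt m$, and the two criteria recover the fractions $2^{-1/2}\approx0.71$ and $2-\sqrt2\approx0.59$ of it.

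### 4.2 Finite Samples and Uniform Validity

The half-sample law does not depend on analyticity. For a general resample size, define $N$ by

$$\frac1N=\frac1m+\frac1M.$$

**Theorem 2.** *There are absolute constants $C_1,C_2$ with the following property. Under Assumption 2, put*

$$\epsilon=C_1\left\{\frac{KM\log(m+M)}{N^{3/2}}\right\}^{1/2},\qquad \omega=C_2\left\{(m+M)^2\rho+\frac{L}{m+M}\right\}.$$

*If $\epsilon\le1/4$, then*

$$(1-C_2\epsilon)B_{\lceil(1+\epsilon)N\rceil}-\omega\ \le\ Eb_1\ \le\ (1+C_2\epsilon)B_{\lfloor(1-\epsilon)N\rfloor}+\omega.$$

For $M=m$, the number $\epsilon$ is small once $K^2\log^2m\ll m$, so the model dimension may grow.

Some restriction on $K^2/m$ is necessary. Let a case consist of a uniform label $j\in\{1,\ldots,d\}$ and an independent fair sign $y$. Take $\ell_\theta=-\theta_jy$ on $\{-1,1\}^d$, with ties resolved as $+1$, so that $K^2=d$. If $d/m\to\infty$, almost all labels are distinct, and $Eb_1\sim m/e$ whereas $B_{\lfloor m/2\rfloor}\sim m/2$.

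The usual remedy for bootstrap failure takes $M$ smaller than $m$. Here that moves $N$ further from $m$. Theorem 2 suggests going in the opposite direction.

**Theorem 3.** *Let $m\le M\le m^{5/4}$, and let $\mathcal C$ be a class as in Assumption 3.*

*(i) Uniformly over $\mathcal C$, $\ Eb_1=B_{\lfloor N\rfloor}+o(1+B_{\lfloor N\rfloor})$.*

*(ii) Suppose that $M\ge m^{1+\alpha}$ for a fixed $\alpha>0$, or that $a=0$ and $M/(m\log m)\to\infty$. Then*

$$\sup_{\mathcal C}\frac{|E(\mathrm{AICb}j)-\Delta_m|}{1+B_m}\to0,\qquad j=1,2.\tag{4.3}$$

*(iii) If $M/(m\log m)$ does not tend to infinity, then (4.3) fails for both criteria in a class with $a=0$. It fails for the candidate $\{N(-1,1),N(1,1)\}$ with generating laws $N(\mu,1)$, $|\mu|\le1$.*

In (4.3), both the candidate and the generating law may change with $m$. The result therefore covers variance components that are small but nonzero, and nearly tied approximations. The denominator $1+B_m$ makes the error absolute when the correct penalty is bounded and relative when it is not.

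### 4.3 The Parametric Bootstrap

The simulations tabulated by Shang and Cavanaugh (2008) draw resamples from the fitted candidate, with a true variance component well inside the parameter space. At the boundary, the resampling scheme matters.

**Theorem 4.** *Consider $y_{ij}=\mu+\tau_i+\varepsilon_{ij}$, $j=1,\ldots,n$, with $n\ge2$ fixed. Let $(\mu,\sigma^2,\sigma_\tau^2)$ range over a compact box with $\sigma^2>0$ and $\sigma_\tau^2\in[0,c]$, $c>0$. Suppose the data are Gaussian with $\sigma_\tau^2=0$ and with $\mu$ and $\sigma^2$ interior. Then $B_m\to5$. If $P^*$ in (2.3) is the empirical law of $M=m$ cases drawn from the fitted model, then*

$$E(\mathrm{AICb1})-\Delta_m\to\frac14+\frac1\pi,\qquad E(\mathrm{AICb2})-\Delta_m\to\frac12+\frac1\pi.$$

AIC has limiting bias 1 here. The parametric variants retain about 57% and 82% of that bias, whereas case resampling removes it by Corollary 1.

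## 5. Conclusion and Further Directions

For analytic models satisfying Assumption 1, boundedness of the bias adjustment is necessary and sufficient for the case bootstrap criteria to be asymptotically unbiased. Boundaries and loss of identifiability do no harm to pointwise unbiasedness in a correctly specified model. The criteria go wrong when the correct penalty changes appreciably between sample sizes $m/2$ and $m$. Under Assumption 3, a resample size such as $M=\lfloor m^{5/4}\rfloor$ repairs this uniformly, in the sense of (4.3).

These results concern bias. They do not show that either criterion selects optimally. Nor do they rank the criteria against leave-one-case-out cross-validation, which is exactly unbiased for the per-case discrepancy of a fit to $m-1$ cases. Such comparisons require the variances of the penalties. Crossed random effects, which have no independent cases, also remain to be treated.

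## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Two Convex Functions

As with a free energy in statistical mechanics, we obtain each penalty as the slope of an expected maximum. For $s\ge0$, let

$$F_n(s)=E\sup_\theta\{s(P-P_n)\bar\ell_\theta-r(\theta)\},$$

$$F_*(s)=E\sup_\theta\{(P-P_m)\bar\ell_\theta+s(P_m-P^*)\bar\ell_\theta-r(\theta)\}.$$

Both functions are convex. At $s=1$ the expressions in braces are $-P_n\bar\ell_\theta$ and $-P^*\bar\ell_\theta$, so the suprema are attained at the corresponding estimators. Also, $(P-P_n)\ell_{\bar\theta}$ and $(P_m-P^*)\ell_{\bar\theta}$ have mean zero. With $\partial$ denoting the subdifferential, it follows that

$$B_n/n\in\partial F_n(1),\qquad Eb_1/M\in\partial F_*(1).\tag{A.1}$$

By Jensen's inequality both functions are minimized at zero, so $B_n\ge0$ and $Eb_1\ge0$. Adding and subtracting $P^*\bar\ell_{\theta^*}$ in $b_2$, and $P_m\bar\ell_{\hat\theta}$ in $\Delta_m$, gives

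$$Eb_2=2Eb_1-2M\{F_*(1)-F_m(1)\},\qquad \Delta_m-mP\ell_{\bar\theta}=B_m-mF_m(1).\tag{A.2}$$

### A.2 Analytic Models

"Definable" will mean globally subanalytic. We use two facts (van den Dries and Miller, 1996).

- Definable functions include semialgebraic functions, and restrictions to compact semialgebraic sets of functions analytic near those sets. They are closed under algebraic operations, composition, and finite-valued suprema over definable sets.
- A definable function of $s>0$ either vanishes near zero or is asymptotic there to $cs^p$, with $c\ne0$ and $p$ rational. In particular, it has a limit at zero if it is bounded.

Put $v_\theta=\bar\ell_\theta-r(\theta)$ and $\Theta_+=\{\theta\in\Theta:\nu(\theta)>0\}$, and let $e_\theta=v_\theta/\nu(\theta)$ on $\Theta_+$. By continuity and separability, $v_\theta$ vanishes for all $\theta\in\Theta\setminus\Theta_+$ outside one null set. If $\Theta_+$ is empty, all penalties vanish, so we assume it is not.

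Normalized likelihood ratios are a standard tool for singular models (Liu and Shao, 2003; Watanabe, 2009). The next lemma controls them without any assumption on $r$.

**Lemma 1.** *Under Assumption 1, there are a bounded definable map $\chi:\Theta_+\to\mathbb R^q$ and a function $H_1\in L^3(P)$ such that, outside one null set,*

$$|e_\theta|\le H_1,\qquad |e_\theta-e_{\theta'}|\le H_1|\chi(\theta)-\chi(\theta')|\qquad(\theta,\theta'\in\Theta_+).$$

**Proof:** The function $v_\theta(u)$ is holomorphic on $O$ and bounded by $H_0(u)=2H(u)+2PH$. Fix $\theta_0\in\Theta$ and a polydisc $\Omega\subset O$ centered there. In the ring of holomorphic germs at $\theta_0$, let $\mathcal I$ be the ideal generated by the functions $\theta\mapsto P(v_\theta f)$ with $Pf^2\le1$. The ring is Noetherian, so finitely many of these functions, $g_1,\ldots,g_l$, generate $\mathcal I$. By the Cauchy-Schwarz inequality, $|g_j|\le\nu$ on $\Theta$.

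Krull's intersection theorem gives $\mathcal I=\bigcap_n(\mathcal I+\mathfrak m^n)$, where $\mathfrak m$ is the maximal ideal. Hence $\mathcal I$ is the common kernel of countably many linear forms $T$, each involving finitely many Taylor coefficients. By Cauchy's formula, $u\mapsto T(v_\cdot(u))$ lies in $L^2(P)$, and

$$P\{T(v)f\}=T\{P(vf)\}=0\qquad\text{for all } f\in L^2(P).$$

Therefore the germ of $v_\cdot(u)$ lies in $\mathcal I$ for almost every $u$.

We next need a form of Cartan's division with bounds, which we prove directly. The bounded holomorphic functions on $\Omega$ with germ in $\mathcal I$ form a Banach space. For large $n$, let $\Omega_n$ be the polydisc of radius $1/n$ about $\theta_0$. Let $\mathcal A_n$ consist of the members of the space that equal $\sum_jg_jk_j$ on $\Omega_n$ for some holomorphic $k_j$ with $|k_j|\le n$. These sets are convex and symmetric, they are closed by Montel's theorem, and they cover the space. By Baire's theorem, one of them contains a ball about zero. For that $n$ and almost every $u$,

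$$v_\theta(u)=\sum_jg_j(\theta)k_j(\theta,u),\qquad |k_j(\theta,u)|\le CH_0(u)\qquad(\theta\in\Omega_n).$$

By Cauchy's estimates, $k_j(\cdot,u)$ is $CH_0(u)$-Lipschitz on $\Omega_{2n}$. Dividing by $\nu$ proves both inequalities on $\Theta_+\cap\Omega_{2n}$, with $\chi=(\theta,g_1/\nu,\ldots,g_l/\nu)$. The inequalities are pointwise in $u$, so measurability of $k_j$ is not needed.

Finally, cover $\Theta$ by finitely many such polydiscs and assign each point to the first that contains it. Pad the maps $\chi$ with zeros and append the index of the polydisc. Points with different indices have images at distance at least one, so for them the second inequality follows from the first after doubling $H_1$. ∎

**Proof of Theorem 1:**

*Step 1: the exponent.* Let $h(s)=\max_\theta\{s\nu(\theta)-r(\theta)\}$. This function is definable, and $0\le h(s)\le Cs$.

If (d) holds, then $h(s)\le Cs^2$, and we set $p=2$. Conversely, if $h(s)\le Cs^2$ for all $s>0$, the choice $s=\nu(\theta)/(2C)$ yields (d). So if (d) fails, then $h(s)\sim c_0s^p$ as $s\downarrow0$, with $c_0>0$ and rational $p\in[1,2)$. If some $\theta$ has $r(\theta)=0<\nu(\theta)$, then $p=1$. In every case, $h(s)\le Cs^p$ for all $s>0$.

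*Step 2: a homogeneous limit.* Let $\mathcal K$ be the closure of $\chi(\Theta_+)$, a compact set. For $x\in C(\mathcal K)$ and $\epsilon>0$, define

$$\Psi_\epsilon(x)=\epsilon^{-p}\max\Big[0,\ \sup_{\theta\in\Theta_+}\{\epsilon\,\nu(\theta)\,x(\chi(\theta))-r(\theta)\}\Big].$$

These functionals are convex, and

$$0\le\Psi_\epsilon(x)\le\epsilon^{-p}h(\epsilon\|x\|)\le C\|x\|^p.\tag{A.3}$$

They are therefore Lipschitz on bounded sets, uniformly in $\epsilon$. If $x$ is a polynomial, then $\epsilon\mapsto\Psi_\epsilon(x)$ is definable and bounded, so it converges as $\epsilon\downarrow0$. Polynomials are dense in $C(\mathcal K)$. Hence there is a functional $\Psi$ such that $\Psi_\epsilon(x_\epsilon)\to\Psi(x)$ whenever $x_\epsilon\to x$. The identity $\Psi_\epsilon(sx)=s^p\Psi_{s\epsilon}(x)$ gives $\Psi(sx)=s^p\Psi(x)$ for $s>0$.

*Step 3: Gaussian limits.* By Lemma 1, $e_\theta$ depends on $\theta$ only through $\chi(\theta)$ and extends to an $H_1$-Lipschitz family indexed by $\mathcal K$. Its uniform covering numbers are polynomial. Put

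$$G_m=\sqrt m(P-P_m)e,\qquad G^*=\sqrt m(P_m-P^*)e.$$

The Donsker and bootstrap central limit theorems show that $(G_m,G^*)$ converges in law in $C(\mathcal K)^2$ to two independent copies of a centered Gaussian process $G$ with unit variances. The uniform entropy moment inequality gives $E\|G_m\|^3\le CPH_1^3$ and $E_*\|G^*\|^3\le CP_mH_1^3$. For these three results, see van der Vaart and Wellner (1996, Theorems 2.5.2, 3.6.1 and 2.14.1).

With $\epsilon=m^{-1/2}$, we have $m^{p/2}F_m(s)=E\Psi_\epsilon(sG_m)$ and $m^{p/2}F_*(s)=E\Psi_\epsilon(G_m+sG^*)$. Since $p<3$, (A.3) supplies uniform integrability. Writing $A=E\Psi(G)$, we obtain

$$m^{p/2}F_m(s)\to As^p,\qquad m^{p/2}F_*(s)\to A(1+s^2)^{p/2}.$$

*Step 4: slopes.* If convex functions converge pointwise to a differentiable function, their subgradients converge to its derivative. With $\gamma=1-p/2$, (A.1) and (A.2) give

$$m^{-\gamma}B_m\to pA,\qquad m^{-\gamma}Eb_1\to2^{-\gamma}pA,$$

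$$m^{-\gamma}Eb_2\to2^{1-\gamma}pA-2A(2^{1-\gamma}-1),\qquad m^{-\gamma}(\Delta_m-mP\ell_{\bar\theta})\to(p-1)A.$$

If (d) holds, the first three limits all equal $2A$, which proves (a), (b) and (c).

If (d) fails, let $\theta_\epsilon$ attain $h(\epsilon)$. For small $\epsilon$ it lies in $\Theta_+$. On the event $G(\chi(\theta_\epsilon))\ge1$ we have $\Psi_\epsilon(G)\ge\epsilon^{-p}h(\epsilon)$. Dominated convergence gives $A\ge c_0\Pr\{N(0,1)\ge1\}>0$, and (4.1) follows by division. The second ratio in (4.1) equals $2^{1-\gamma}-\int_1^2x^{-\gamma}dx$, which is less than $2^{-\gamma}$. Thus (a), (b) and (c) all fail. In both cases, (4.2) follows from the first two limits. ∎

**Proof of Corollary 1:** Take $\bar\theta$ to be a true parameter. Suppose there is a finite function $H_2$ such that, for every $T$,

$$P\big(\bar\ell_\theta^{\,2}\,1\{H_2\le T\}\big)\le C_T\,r(\theta)\qquad(\theta\in\Theta).\tag{A.4}$$

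Choose $T$ with $P(H_1^21\{H_2>T\})\le3/4$. By Lemma 1,

$$\nu(\theta)/2\le\|v_\theta1\{H_2\le T\}\|_{L^2(P)}\le\{C_Tr(\theta)\}^{1/2}+r(\theta).$$

Since $r$ is bounded, (d) follows.

In setting (i), $Pe^{-\bar\ell_\theta/2}\le1$, so $r(\theta)\ge P(\bar\ell_\theta+2e^{-\bar\ell_\theta/2}-2)$. The function $x+2e^{-x/2}-2$ is nonnegative, and is at least $c_Tx^2$ for $|x|\le2T$. Hence (A.4) holds with $H_2=H$.

In setting (ii), $r$ depends on the response only through its first two conditional moments. It is therefore twice an average Kullback-Leibler divergence between Gaussian laws. The eigenvalues of $V_\theta$ lie in a fixed compact subset of $(0,\infty)$, so

$$r(\theta)\ge cP\{\|V_\theta-V_{\bar\theta}\|^2+|X(\beta-\bar\beta)|^2\}.$$

Where $H_2=|y|+\|X\|\le T$, the expression in braces bounds $\bar\ell_\theta^{\,2}$ up to a constant depending on $T$. This gives (A.4).

For the last assertion, let $k_\theta$ and $\tilde e_\theta$ be the conditional expectations of $\bar\ell_\theta$ and $e_\theta$ given the covariates. In both settings $k_\theta\ge0$, so $P|\tilde e_\theta|\le2r(\theta)/\nu(\theta)$. The family $\tilde e_\theta$ inherits the bounds of Lemma 1. With $\tilde G_m=\sqrt m(P-P_m)\tilde e$, the two targets differ by the mean of

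$$m(P-P_m)k_{\hat\theta}=\sqrt m\,\nu(\hat\theta)\,\tilde G_m(\hat\theta),\tag{A.5}$$

which is zero if $\nu(\hat\theta)=0$.

Since $P_m\bar\ell_{\hat\theta}\le0$, we have $r(\hat\theta)\le\nu(\hat\theta)\|G_m\|/\sqrt m$. Thus $\sqrt m\,\nu(\hat\theta)\le C\|G_m\|$ by (d), and $P|\tilde e_{\hat\theta}|\to0$ in probability. The $L^3$ envelope gives $P\tilde e_{\hat\theta}^2\to0$, so $\tilde G_m(\hat\theta)\to0$ in probability by asymptotic equicontinuity. Finally, (A.5) is dominated by $C\|G_m\|\|\tilde G_m\|$, which is bounded in $L^{3/2}$. Its mean therefore tends to zero. ∎

### A.3 A Gaussian Comparison

Let $\zeta$ be standard normal in $\mathbb R^d$. For a convex Lipschitz function $\psi$, write $\psi_t(x)=E\psi(x+\sqrt t\,\zeta)$. By Jensen's inequality, increasing the covariance of a centered Gaussian perturbation increases the expectation of $\psi$. In particular, $\psi_t$ is nondecreasing in $t$. Constants in Sections A.3 and A.4 are absolute.

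We use the matrix Chernoff inequality (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norms at most $R$ and their sum has mean $\mu I$, then for $0\le x\le1$ the sum is within $x\mu$ of $\mu I$ except with probability at most $2d\exp\{-x^2\mu/(3R)\}$.

**Lemma 2.** *Let $\xi_1,\ldots,\xi_n$ be independent and identically distributed, with mean zero, covariance $I_d$ and $|\xi_i|\le K$. There is an absolute constant $C_0$ such that, if $\Lambda\ge1$ and $\delta=C_0K\Lambda/\sqrt n\le1/2$, every convex $L$-Lipschitz $\psi$ satisfies*

$$\psi_{1-\delta}(0)-CLn^2e^{-\Lambda}\le E\psi\Big(n^{-1/2}\sum_i\xi_i\Big)\le\psi_{1+\delta}(0)+CLn^2e^{-\Lambda}.$$

**Proof:** Put $x_i=\xi_i/\sqrt n$ and $\eta=K/\sqrt n$. Note that $1\le d\le K^2=n\eta^2\le n$. We use Lindeberg's replacement method, with a gradient estimate of the type proved by Hamilton (1993).

*Step 1: the smoothed Hessian varies slowly.* Fix $v>0$ and a unit direction, and let $q$ be the second derivative of $\psi_v$ in that direction. Then $0\le q\le Q:=L/\sqrt v$, and $q$ is the Gaussian convolution of a positive measure. Unless $q\equiv0$, the function $\log q(x)+|x|^2/(2v)$ is a log Laplace transform, hence convex. So $w=\log(Q/q)\ge0$ has Hessian at most $I/v$, and

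$$0\le w(x-v\nabla w(x))\le w(x)-v|\nabla w(x)|^2/2.$$

Thus $|\nabla q|\le q(2w/v)^{1/2}$. Since $e^{-w}\sqrt w$ decreases for $w\ge1$, this is at most $\kappa(q+Qe^{-\Lambda})$, where $\kappa=(2\Lambda/v)^{1/2}$. Consequently $f(x)=\psi_v(x)+Qe^{-\Lambda}|x|^2/2$ satisfies

$$e^{-\kappa|y|}\nabla^2f(x)\preceq\nabla^2f(x+y)\preceq e^{\kappa|y|}\nabla^2f(x).\tag{A.6}$$

*Step 2: replacement.* Suppose $v\ge v_0:=50\eta^2\Lambda$, so that $\kappa\eta\le1/5$. By Taylor's formula and (A.6), $Ef(x+x_i)-f(x)$ lies between the two numbers $e^{\pm\kappa\eta}\,\mathrm{tr}\nabla^2f(x)/(2n)$.

For $t\le2/n$, the heat equation gives

$$Ef(x+\sqrt t\,\zeta)-f(x)=\tfrac12\int_0^tE\,\mathrm{tr}\nabla^2f(x+\sqrt s\,\zeta)\,ds.$$

This lies between $e^{\pm2\kappa\eta}\,t\,\mathrm{tr}\nabla^2f(x)/2$, by (A.6) and the bounds $Ee^{-b|\zeta|}\ge e^{-b\sqrt d}$ and $Ee^{b|\zeta|}\le e^{b\sqrt d+b^2/2}$ for $b\ge0$.

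Take $t^\pm=e^{\pm3\kappa\eta}/n$, both of which lie in $[1/(2n),2/n]$. Removing the quadratic term of $f$ costs at most $Qe^{-\Lambda}\eta^2\le Le^{-\Lambda}$. Hence, for every $x$,

$$\psi_{v+t^-}(x)-Le^{-\Lambda}\le E\psi_v(x+x_i)\le\psi_{v+t^+}(x)+Le^{-\Lambda}.\tag{A.7}$$

Iterate either inequality, starting from $v_0$. After $i$ steps the smoothing variance is at least $(i+1)/(2n)$. Over at most $n$ steps, the deviations $|t^\pm-1/n|$ therefore sum to at most

$$\frac{C\eta\sqrt\Lambda}{n}\sum_{i=1}^n(n/i)^{1/2}\le C\eta\sqrt\Lambda.\tag{A.8}$$

Since $\psi\le\psi_{v_0}$ and $v_0\le C\eta\Lambda$, the upper bound of the lemma follows.

*Step 3: initial smoothing for the lower bound.* Let $j=\lceil400K^2\Lambda^2\rceil$. For large $C_0$, we have $j/n\le\eta\Lambda$. We claim that

$$E\psi(x+x_1+\cdots+x_j)\ge\psi_{v_0}(x)-CLn^2e^{-\Lambda}.\tag{A.9}$$

Take independent copies $\tilde x_i$ and independent fair signs $s_i$. Put $W=\sum_{i\le j}(x_i+\tilde x_i)/2$ and $w_i=(x_i-\tilde x_i)/2$. Then $\sum_{i\le j}x_i$ has the law of $W+\sum_is_iw_i$. Condition on all $x_i$ and $\tilde x_i$.

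Let $g_i$ be independent standard normal variables. Replacing $s_i$ by $g_i/\sqrt{2\Lambda}$ clipped to $[-1,1]$ can only lower a convex expectation. Removing the clipping costs at most $L\eta e^{-\Lambda}$ per term. The resulting sum is Gaussian with covariance $\sum_iw_iw_i^\top/(2\Lambda)$.

Since $Ew_iw_i^\top=I/(2n)$ and $|w_i|\le\eta$, the matrix Chernoff inequality shows that this covariance is at least $jI/(8n\Lambda)\succeq v_0I$, except with probability at most $2de^{-\Lambda}$. When it is, the conditional Gaussian expectation is at least $\psi_{v_0}(x+W)$. Otherwise it is at least $\psi(x+W)\ge\psi_{v_0}(x+W)-L\sqrt{v_0d}$. Averaging, and applying Jensen's inequality to $W$, proves (A.9).

Apply the left side of (A.7) to the remaining $n-j$ summands. By (A.8), the final variance is at least $1-j/n-C\eta\sqrt\Lambda\ge1-\delta$. ∎

### A.4 Proof of Theorem 2

Let $\xi=\xi(U)\in\mathbb R^d$ be an orthonormal basis of the centered members of $\mathcal G$. Then $|\xi|\le K$, and $g_\theta-Pg_\theta=-a_\theta^\top\xi$ with $|a_\theta|\le L$. The function

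$$\psi(x)=\sup_\theta\{a_\theta^\top x-r(\theta)\}$$

is convex and $L$-Lipschitz. Write $\bar\xi_n=P_n\xi$ and $\bar\xi^*=P^*\xi$. Replacing $\bar\ell_\theta$ by $\ell_\theta$ in the empirical terms does not change $F_n$ or $F_*$. So for $0\le s\le2$,

$$|F_n(s)-E\psi(s\bar\xi_n)|\le4\rho,\qquad |F_*(s)-E\psi(\bar\xi_m+s(\bar\xi^*-\bar\xi_m))|\le6\rho.$$

Set

$$\Lambda=10\log(m+M),\qquad \delta=CK\Lambda/\sqrt N,\qquad h=(\delta M/N)^{1/2},$$

with $C$ large. By taking $C_1$ large, we may assume that $h$ is as small a fixed multiple of $\epsilon$ as needed. Note that $N^{-1/2}\le\delta\le h^2$.

*Step 1: values.* We claim that

$$\psi_{(1-\delta)t_s}(0)-\omega_0\le F(s)\le\psi_{(1+\delta)t_s}(0)+\omega_0,\qquad \omega_0=C\{\rho+L(m+M)^{-7}\},\tag{A.10}$$

in two cases: $F=F_n$ with $t_s=s^2/n$ and $N/2\le n\le m+M$, and $F=F_*$ with $t_s=1/m+s^2/M$. The first case is Lemma 2 after rescaling.

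For the second, let $\hat\Sigma$ be the covariance of $\xi$ under $P_m$. Apply the matrix Chernoff inequality to $P_m\xi\xi^\top$ and the bounded differences inequality to $|\bar\xi_m|$. They give $\|\hat\Sigma-I\|\le CK(\Lambda/m)^{1/2}\le1/2$, except with probability at most $3de^{-\Lambda}$.

On this event, the centered and whitened resampled vectors are bounded by $3K$. Apply Lemma 2 conditionally to $y\mapsto\psi(\bar\xi_m+s\hat\Sigma^{1/2}y/\sqrt M)$, and compare Gaussian covariances. Up to an error $CLM^2e^{-\Lambda}$, the conditional mean of $\psi(\bar\xi_m+s(\bar\xi^*-\bar\xi_m))$ lies between the two values $\psi_{(1\pm\delta)s^2/M}(\bar\xi_m)$.

Off the event, all three quantities are within $CLK$ of $\psi(\bar\xi_m)$, which contributes at most $CLKde^{-\Lambda}$. A second application of Lemma 2, to the convex functions $\psi_{(1\pm\delta)s^2/M}$ and the original sample, proves (A.10).

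*Step 2: slopes.* Define

$$\Gamma(t)=2\frac{d}{dt}\psi_t(0)\ge0.$$

Since $z\mapsto E\psi(z\zeta)$ is convex,

$$\sqrt t\,\Gamma(t)\ \text{ is nondecreasing.}\tag{A.11}$$

In the two cases, let $(b,n_0,t)$ be $(B_n,n,1/n)$ and $(Eb_1,M,1/N)$, respectively. In both, $t_s=t+(s^2-1)/n_0$ and $\delta t\le h^2/n_0$. By (A.1),

$$\frac{n_0}{h}\{F(1)-F(1-h)\}\le b\le\frac{n_0}{h}\{F(1+h)-F(1)\}.$$

Insert (A.10). Up to an error $2n_0\omega_0/h$, the lower and upper bounds become $n_0/(2h)$ times the integrals of $\Gamma$ over

$$[(1+\delta)t_{1-h},\,(1-\delta)t]\qquad\text{and}\qquad[(1-\delta)t,\,(1+\delta)t_{1+h}],$$

respectively. Each interval has length $(2h/n_0)\{1+O(h)\}$, and its points are $t\{1+O(h)\}$. By (A.11),

$$(1-Ch)\,\Gamma((1-Ch)t)-\omega_1\le b\le(1+Ch)\,\Gamma((1+Ch)t)+\omega_1,\tag{A.12}$$

where $\omega_1=2(m+M)^2\omega_0$.

*Step 3: comparison.* Let $n=\lfloor(1-\epsilon)N\rfloor$. For large $C_1$, we have $(1+Ch)/N\le(1-Ch)/n$, and the ratio of these numbers is $1+O(\epsilon)$. Combine the upper bound in (A.12) for $Eb_1$, then (A.11), then the lower bound in (A.12) for $B_n$. This gives $Eb_1\le(1+C\epsilon)B_n+C\omega_1$. The same argument with $n=\lceil(1+\epsilon)N\rceil$ and the bounds interchanged gives the lower inequality. ∎

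### A.5 Proof of Theorem 3

*Step 1: Assumption 2 holds.* Fix $0<\iota\le1/\{20(a+1)\}$ and put $T=\lceil m^\iota\rceil$. Let $\tilde S=S$ if $|S|\le T$, and $\tilde S=(1,0,\ldots,0)^\top$ otherwise. Let $\mathcal G$ consist of the functions $q(z)^\top\tilde S$, where the coordinates of $q$ are polynomials of degree at most $T$ in each variable. This space contains the constants.

For large $m$, $E(\tilde S\tilde S^\top\mid z)\succeq\lambda I/2$. Expansion in Legendre polynomials gives $\sup|q|\le(T+1)^a(\int|q|^2dz)^{1/2}$. Hence $\sup|g|\le CT^{a+1}(Pg^2)^{1/2}$ on $\mathcal G$, and we may take $K=CT^{a+1}$.

By Jackson's theorem, $c_\theta$ has a polynomial approximation of this degree with uniform error $O(T^{-j})$ for every $j$. The moment bounds give $E(|S|1\{|S|>T\})=O(T^{-j})$ for every $j$. Thus Assumption 2 holds uniformly over $\mathcal C$, with $L\le C$, $\rho=O(m^{-10})$ and $d\le J(T+1)^a$. Since $M\le m^{5/4}$ and $N\ge m/2$,

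$$h\,(d+\Lambda)\to0,\qquad\omega_1\to0.$$

*Step 2: $\Gamma$ varies slowly.* Let $a_0\in\partial\psi(0)$, and put $w(y)=y^\top\{\nabla\psi(y)-a_0\}$, defined almost everywhere. Then $0\le w(y)\le2L|y|$ and $t\Gamma(t)=Ew(\sqrt t\,\zeta)$.

Let $t'=(1+x)t$ with $x\ge0$. On the ball $|y|^2\le t'(2d+3\Lambda)$, the ratio of the $N(0,t'I)$ density to the $N(0,tI)$ density is at most $e^{x(d+2\Lambda)}$. The complement of the ball has $N(0,t'I)$ probability at most $e^{-\Lambda}$ (Laurent and Massart, 2000, Lemma 1). Using the Cauchy-Schwarz inequality there, and (A.11) for the lower bound, we obtain

$$(1+x)^{-1/2}\Gamma(t)\le\Gamma((1+x)t)\le e^{x(d+2\Lambda)}\Gamma(t)+2L(d/t)^{1/2}e^{-\Lambda/2}.\tag{A.13}$$

The last term is $o(1)$ for $t\ge1/(2m)$.

*Step 3: parts (i) and (ii).* Write $x\approx y$ if $x-y=o(1+y)$ uniformly over $\mathcal C$. By (A.12) and (A.13),

$$Eb_1\approx\Gamma(1/N),\qquad \Gamma(t)\approx B_{\lfloor1/t\rfloor}\quad\text{uniformly for }1/m\le t\le1/N.\tag{A.14}$$

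This proves (i).

Next, insert (A.10) into (A.2). The factors $1\pm\delta$ move the limits of integration by $O(\delta/N)$. By (A.11) and (A.13), $\Gamma\le C\{1+\Gamma(1/N)\}$ on the range involved. Since $M\delta/N=h^2\to0$,

$$Eb_2=2\Gamma(1/N)-M\int_{1/m}^{1/N}\Gamma(t)\,dt+o\{1+\Gamma(1/N)\}.\tag{A.15}$$

The interval of integration has length $1/M$, and its endpoints have ratio $1+m/M$. Under either hypothesis of (ii) we have $(m/M)(d+\Lambda)\to0$, after choosing $a\iota<\alpha$ under the first. By (A.13), $\Gamma(t)\approx\Gamma(1/m)\approx B_m$ throughout the interval. This proves (ii).

*Step 4: part (iii).* Here $\ell_\theta=(y-\theta)^2$ with $\theta=\pm1$, and $S=(1,y,y^2)^\top$. The estimator is the sign of the sample mean $\bar y$. With $\phi$ the standard normal density,

$$B_n=2nE\{(\bar y-\mu)\,\mathrm{sign}(\bar y)\}=4\sqrt n\,\phi(\mu\sqrt n).$$

Take $\mu^2=(\log m)/m$. Then $B_m=4\phi(0)$, and for large $m$ the displayed expression decreases in $n$ on $[m/4,m]$. By (A.14) and (A.15), $Eb_j\ge\{1-o(1)\}B_{\lfloor N\rfloor}$ for $j=1,2$. With $x=1-N/m=m/(m+M)\le1/2$,

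$$B_{\lfloor N\rfloor}/B_m\ge(1-x)^{1/2}m^{x/2}\ge\exp\{x(\tfrac12\log m-1)\}.$$

This stays above a constant greater than one along any subsequence on which $M/(m\log m)$ is bounded. Hence (4.3) fails. ∎

### A.6 Proof of Theorem 4

Let $Q_\theta$ be the model law and $\theta_0$ the true parameter. We have $\ell_\theta=c(\theta)^\top S$, with $c$ smooth and $S$ a vector of polynomials of degree at most two in the responses. Identifiability, nonsingular information and compactness give $Q_\theta(\ell_{\theta'}-\ell_\theta)\ge c|\theta'-\theta|^2$ on $\Theta^2$.

For a sample from $Q_\theta$, comparing the empirical losses at the estimator and at $\theta$ therefore bounds the estimation error by $C|\bar S-Q_\theta S|$, where $\bar S$ is the sample mean. It follows that $\sqrt m(\hat\theta-\theta_0)$, $\sqrt m(\theta^*-\hat\theta)$ and $\sqrt m(P_m-P^*)S$ have bounded moments of all orders. Put

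$$T_0=m(P-P_m)(\ell_{\hat\theta}-\ell_{\theta_0}),\quad T_1=m(P_m-P^*)(\ell_{\theta^*}-\ell_{\hat\theta}),\quad T_2=2mP_m(\ell_{\theta^*}-\ell_{\hat\theta}).$$

The moment bounds make $T_0$ and $T_1$ uniformly integrable, and $0\le T_2\le2T_1$.

We have $B_m=ET_0$, $b_2=E_*T_2$ and $b_1=E_*T_1+m(P_m-Q_{\hat\theta})\ell_{\hat\theta}$. As Shang and Cavanaugh (2008) observe, the last term vanishes by the likelihood equation for the scale of $V$. That equation holds whenever the two fitted variances can be jointly rescaled in both directions within $\Theta$. This fails with probability $O(m^{-j})$ for every $j$. The term has $L^2$ norm $O(m)$, so its mean tends to zero.

The Gaussian family extends smoothly to slightly negative $\sigma_\tau^2$, so the usual quadratic expansion applies (Self and Liang, 1987). Choose local coordinates $v$, on the scale $m^{-1/2}$, in which the information is the identity and the constraint is $v_3\ge0$. Let $\Pi$ denote projection onto this half-space. Up to terms free of $v$, the functions $mP_m\ell$ and $mP^*\ell$ converge in law, jointly and locally uniformly, to

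$$|v-\zeta|^2\qquad\text{and}\qquad|v-\Pi\zeta-\tilde\zeta|^2,$$

where $\zeta$ and $\tilde\zeta$ are independent standard normal vectors in $\mathbb R^3$. With $W=\Pi(\Pi\zeta+\tilde\zeta)-\Pi\zeta$, the limits in law of $T_0$, $T_1$ and $T_2$ are

$$2\zeta^\top\Pi\zeta,\qquad 2W^\top\tilde\zeta+2W^\top(\Pi\zeta-\zeta),\qquad 2|W|^2+4W^\top(\Pi\zeta-\zeta).$$

The two free coordinates together contribute 4 to each mean. In the third coordinate, $W_3=\max(\tilde\zeta_3,-\zeta_3^+)$ and $(\Pi\zeta-\zeta)_3=\zeta_3^-$. Direct calculation gives

$$E(W_3\tilde\zeta_3)=\Pr(\tilde\zeta_3>-\zeta_3^+)=\frac58,\qquad E(W_3\zeta_3^-)=\frac1{2\pi},$$

$$EW_3^2=\frac12+\frac14E\min(\zeta_3^2,\tilde\zeta_3^2)=\frac34-\frac1{2\pi}.$$

Therefore $B_m\to5$, $Eb_1\to21/4+1/\pi$ and $Eb_2\to11/2+1/\pi$. ∎
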